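# Lower bounds for proximal constraint aggregation, and a multilevel method that nearly attains them in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program with $m$ linear equations $Ax=b$ is to be solved through exact black-box proximal subproblems, each containing at most $J$ linear combinations of the equations. We bound what any rule for choosing these aggregates can achieve, even if it is adaptive, randomized and knows $A$. For a randomized multilevel method, the error after $N$ subproblems is $O(R\sqrt{\lambda_J}/N)$, apart from a logarithmic factor and a squared-logarithmic start-up cost. Here $R$ bounds the initial distance to a solution and $\lambda_J$ is an explicit function of the singular values of $A$. No method has worst-case error of smaller order than $R\sqrt{\lambda_{J+\nu}}/N$, where $\nu=O(N^4)$, provided $m-J$ and $\dim\ker A$ exceed $\nu$. For equal singular values and large dimension, deterministic aggregation saves at most a constant factor. Randomized aggregation multiplies the number of subproblems by $\sqrt{1-J/m}$, up to logarithms of this ratio.

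## 1 Lower bounds for constraint aggregation

We study the problem

$$\min\{f(x)\mid x\in X,\ Ax=b\}. \tag{P}$$

The function $f:\mathbf R^n\to\mathbf R$ is convex and $X$ is a compact convex set. The $m\times n$ matrix $A$ has singular values $\sigma_1\ge\dots\ge\sigma_m>0$. We write $|\cdot|$ for the Euclidean norm, $L_A=\sigma_1^2$, and $f_*$ for the optimal value. One assumption is used throughout.

**A1:** (P) has a solution $x^*$ and a multiplier $p^*$, so that $f(x)+\langle p^*,Ax-b\rangle\ge f_*$ on $X$. A point $x^0\in\mathbf R^n$ and a number $R>0$ with $|x^0-x^*|\le R$ are given.

Fix $0\le J<m$. The subproblems have the form

$$\min\{f(x)+\langle p,Ax-b\rangle+(\gamma/2)|x-c|^2\mid x\in X,\ S(Ax-b)=0\}, \tag{1}$$

where $\gamma>0$ and $S$ has at most $J$ rows.

A *$J$-aggregate method* knows $A,b,x^0,R$ and may compute with them freely. It learns about $f$ and $X$ from exact solutions of (1). It selects each $(c,p,\gamma,S)$, and finally an output $\bar x$, as an arbitrary measurable function of the earlier solutions. A randomized method may also use a random seed.

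Constraint aggregation in this iterative form is due to Ermoliev, Kryazhimskii and Ruszczyński [5]. Davidson [2] introduced the primal-dual version, with subproblems of the form (1), and proved that $O(\delta^{-2})$ of them give residual and optimality gap at most $\delta$. The experiments in [2] depend strongly on the number and composition of the aggregates. That paper ends by asking for adaptive rules to choose them.

The order $\delta^{-2}$ is not the limit for such subproblems. With averaging, $O(R\sqrt{L_A}/\delta)$ of them suffice for bounded multipliers, with no aggregates at all [1]. The question is therefore how much $J$ aggregates can gain over this bound.

The lower bounds we know of do not answer it. Those of [3, 11] count products with an unknown matrix, and those of [12] use a fixed list of proximal operators. In (1) the matrix is known, and the method may impose most of the equations exactly, choosing them anew at every step. Upper bounds that depend on $J$ and on the spectrum are known for sketch-and-project methods [4, 6], which correspond to $f=0$ and $X=\mathbf R^n$.

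Our answer is expressed through

$$\lambda_J=\max_{J<k\le m}\ \frac{k-J}{\sigma_1^{-2}+\dots+\sigma_k^{-2}}. \tag{2}$$

Expressions of this form occur in randomized linear approximation of diagonal operators [8, 10], but we use no result from that theory. Directly from (2),

$$\lambda_J\le\sigma_{J+1}^2,\qquad \lambda_J\le(1-J/m)L_A,$$

and the second bound is an equality when all singular values coincide.

Subject to the dimension conditions and index shifts below, deterministic aggregation can replace $L_A$ by $\sigma_{J+1}^2$ and by nothing of smaller order. For randomized aggregation the corresponding constant is $\lambda_J$, up to logarithms of $L_A/\lambda_J$. We begin with the lower bounds.

**Theorem 1.** *Fix $A$, $R>0$ and a $J$-aggregate method that solves $N$ subproblems. Put $T=N+1$ and $\nu=(9T)^4$, and take $f\equiv0$, $b=0$, $x^0=0$.*

*(i) Let the method be randomized, let $n-m\ge\nu$, and let $J+\nu\le k\le m$. Put $\Lambda=(k-J)/\sum_{i\le k}\sigma_i^{-2}$. There is a compact convex $X$, satisfying A1 with $p^*=0$, for which with probability at least $1/2$*

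$$\bar x\notin X\quad\text{or}\quad |A\bar x-b|\ge\frac{R\sqrt\Lambda}{16T}.$$

*If $J+\nu<m$, then $k$ can be chosen so that $\Lambda\ge\lambda_{J+\nu}$.*

*(ii) Let the method be deterministic, let $n-m\ge4T$, and let $J+4T\le m$. There is such an $X$ for which*

$$\bar x\notin X\quad\text{or}\quad |A\bar x-b|\ge\frac{R\,\sigma_{J+4T}}{6T}.$$

The set $X$ is a ball cut by a chain of inequalities, of which each subproblem reveals at most one. Resisting oracles go back to [9], and the use of random directions with a small slack follows Woodworth and Srebro [12]. The additional task here is to make the chain withstand every aggregation matrix $S$.

**Proof.** Rescaling $x$ preserves the class of methods, so let $R=\sqrt T$. In case (ii) put $k=J+4T$. Let $Y$ be the span of the first $k$ right singular vectors of $A$, and set

$$Z=\ker A,\qquad s=k-J,\qquad \tau=\frac1{2T},\qquad \eta=\frac{\tau}{4\sqrt T}.$$

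We write $\Pi_V$ for the orthogonal projector onto a subspace $V$.

*Step 1: the sets.* Take vectors $e_1,\dots,e_T\in Y$ and orthonormal vectors $g_1,\dots,g_T\in Z$, to be specified later. With $a_t^\pm=g_t\pm e_t$, consider the $T$ inequalities

$$\langle a_1^+,x\rangle\ge1,\qquad \langle a_i^+-a_{i-1}^-,x\rangle\ge-\tau,\quad i=2,\dots,T. \tag{3}$$

Let $X_t$ consist of the points $x\in Y\oplus Z$ with $|x|\le\sqrt T$ that satisfy the first $t$ of them, and put $X=X_T$. The point $g_1+\dots+g_t$ lies in $X_t\cap Z$. In particular A1 holds with $p^*=0$.

*Step 2: an auxiliary run.* Fix the seed of the method. Its $t$th subproblem asks for the projection of $c^t=c-A^{\top}p/\gamma$ onto $X\cap V_t$, where

$$V_t=(Y\oplus Z)\cap\ker(SA)=W_t\oplus Z,\qquad W_t\subseteq Y,\quad \dim W_t\ge s.$$

In the auxiliary run we answer instead with the projection $u^t$ of $c^t$ onto $X_t\cap V_t$. Let $c^T$ be the output of this run, and put $W_T=Y$, $V_T=Y\oplus Z$. For $t\le T$ define

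$$H_t=\Pi_{V_t}\operatorname{span}\{c^t,\ a_i^\pm\ (i<t)\},\qquad G_t=H_t+\operatorname{span}\{u^i\mid i<t\}.$$

Then $\dim G_t\le3t-2$. The subspaces $V_t,H_t,G_t$ are determined by the vectors $e_i,g_i$ with $i<t$.

Suppose that for $t=1,\dots,T$

$$|\Pi_{G_t}e_t|<\eta,\qquad |\Pi_{G_t}g_t|<\eta,\qquad |\Pi_{V_t}e_t|^2\ge2. \tag{4}$$

The first two conditions give

$$|\langle a_t^\pm,x\rangle|<\tau/2\qquad\text{for } x\in G_t,\ |x|\le\sqrt T. \tag{5}$$

We show that the auxiliary run is then the true run on $X$.

Fix $t\le N$ and let $Q=\Pi_{V_t}-\Pi_{H_t}$. Write a point of $V_t$ as $h+v$, with $h\in H_t$ and $v$ in the range of $Q$. Its squared distance to $c^t$ is $|h-c^t|^2+|v|^2$, and its squared norm is $|h|^2+|v|^2$. Among the first $t$ inequalities (3), only the last involves $v$, and it does so through $\langle Qa_t^+,v\rangle$.

For $u^t=h+v$, the vector $v$ must therefore be the shortest one that satisfies this inequality with the given $h$. Hence $v=\alpha Qa_t^+$ for some $\alpha\ge0$. By (4), $|Qe_t|^2\ge2-\eta^2\ge1\ge|Qg_t|^2$, so

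$$\langle a_t^-,v\rangle=\alpha\big(|Qg_t|^2-|Qe_t|^2\big)\le0.$$

Applying (5) to $h$ now yields $\langle a_t^-,u^t\rangle<\tau/2$.

For $i>t$ we have $u^t\in G_i$, and (5) gives $|\langle a_i^\pm,u^t\rangle|<\tau/2$. Thus $u^t$ strictly satisfies every inequality (3) with index greater than $t$. It is consequently the projection onto $X\cap V_t$. By induction the two runs coincide, and $\bar x=c^T$.

If $\bar x\in X$, then $\bar x\in G_T$. Adding all the inequalities (3) and using (5), we get

$$2\langle e_1+\dots+e_N,\bar x\rangle\ge1-N\tau-\langle a_T^+,\bar x\rangle\ge1/2.$$

Define $q$ by $A^{\top}q=e_1+\dots+e_N$. We have proved that (4) implies

$$\bar x\notin X\quad\text{or}\quad |q|\,|A\bar x|\ge1/4. \tag{6}$$

*Step 3: statement (i).* Let the $e_t$ be independent standard Gaussian vectors in $Y$, multiplied by $2/\sqrt s$. Independently of them, let $g_t=\zeta_t/|\zeta_t|$, where $\zeta_t$ is standard Gaussian in the orthogonal complement of $g_1,\dots,g_{t-1}$ in $Z$. This complement has dimension at least $\nu/2$. The resulting distribution of $X$ does not depend on the seed.

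We use the bounds

$$\Pr(\chi^2_{3T}\ge20T)\le2^{3T/2}e^{-5T}\le e^{-3T},\qquad \Pr(\chi_d^2\le d/2)\le8/d.$$

The first follows from $\mathbf E\exp(\chi_d^2/4)=2^{d/2}$, and the second from Chebyshev's inequality.

Condition on the vectors with indices below $t$, which fixes $G_t$ and $W_t$. Both $(s/4)|\Pi_{G_t}e_t|^2$ and $|\Pi_{G_t}\zeta_t|^2$ are stochastically at most $\chi^2_{3T}$. The variable $(s/4)|\Pi_{V_t}e_t|^2=(s/4)|\Pi_{W_t}e_t|^2$ is stochastically at least $\chi_s^2$.

Recall that $s\ge\nu$. Outside an event of probability at most $2e^{-3T}+24/\nu$, we therefore have $|\zeta_t|^2\ge\nu/4$, $|\Pi_{V_t}e_t|^2\ge2$ and

$$\max\{|\Pi_{G_t}e_t|^2,\ |\Pi_{G_t}g_t|^2\}\le\frac{80T}{\nu}<\frac1{64T^3}=\eta^2.$$

So the probability that (4) fails for some $t$ is at most $2Te^{-3T}+24T/\nu<1/4$.

Next, $\mathbf E|q|^2=(4N/s)\sum_{i\le k}\sigma_i^{-2}=4N/\Lambda$. By Markov's inequality, $|q|^2\le16T/\Lambda$ with probability at least $3/4$. In view of (6), with probability at least $1/2$ either $\bar x\notin X$ or

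$$|A\bar x|\ge\frac{\sqrt\Lambda}{16\sqrt T}=\frac{R\sqrt\Lambda}{16T}.$$

This holds for every seed. By Fubini's theorem, there is a fixed $X$ for which it holds with probability at least $1/2$ over the seed. For the last assertion of (i), take an index $k$ that attains $\lambda_{J+\nu}$.

*Step 4: statement (ii).* Choose the vectors during the auxiliary run. Take $e_t\in W_t$ of length $\sqrt2$, orthogonal to $G_t$ and to the earlier $e_i$. Take a unit vector $g_t\in Z$ orthogonal to $G_t$ and to the earlier $g_i$. Each choice imposes at most $4t-3$ linear conditions in a space of dimension at least $4T$, so it is possible.

Then (4) holds and $|q|\le\sqrt{2N}/\sigma_k$. Since $4\sqrt2<6$, statement (ii) follows from (6). ∎

*Remark 1.* The omitted inequalities hold strictly at $u^t$, so $X$ and $X_t$ agree near that point. The theorem therefore remains true if the solver also reports local information about $X$ at its solution, such as the set of multipliers of the aggregates.

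*Remark 2.* For $f\equiv0$, the subproblems of Methods 1–3 in [2] all have the form (1). The theorem covers these methods under every rule for the partitions, weights, step sizes and proximal parameters. They start from a point of $X$. One extra subproblem supplies such a point by projecting $x^0$ onto $X$, which does not increase the distance to $x^*$.

## 2 Multilevel aggregation method

We now attain $\lambda_J$, up to logarithms, for arbitrary convex $f$ and $X$.

Suppose a few equations are dropped at random and the others are kept. The solution of (1) may have a large residual, but its expectation has a much smaller one, because each equation is seldom violated. Estimating this expectation by plain sampling is too expensive. The method instead doubles the dropping probabilities repeatedly. Each doubling makes available a feasible comparison point with the same mean and at most half the variance.

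### 2.1 Choice of the aggregates

Fix $\lambda\in[\lambda_J,L_A]$ and put $\ell=\lfloor\log_2(L_A/\lambda)\rfloor$. After multiplying $Ax=b$ by an orthogonal matrix, we may assume that the rows of $A$ are orthogonal, with lengths $\sigma_i$. This changes neither the class of subproblems nor the norm of the residual.

Let $d_i$ be the largest integer $d\ge0$ with $2^d\lambda\le\sigma_i^2$, or $0$ if there is none. Put $U_j=\{i\mid d_i\le j\}$, so that $U_\ell$ contains all the rows. Let $[y]_U$ denote $y$ with its components outside $U$ set to zero. Then

$$\sum_{i=1}^m2^{-d_i}\ge m-J,\qquad |[Ah]_{U_j}|^2\le2^{j+1}\lambda|h|^2\quad(h\in\mathbf R^n,\ 0\le j\le\ell). \tag{7}$$

The second inequality follows from $\sigma_i^2<2^{d_i+1}\lambda$. For the first, let $k$ be the number of indices with $\sigma_i^2>\lambda$. The sum is at least $\lambda\sum_{i\le k}\sigma_i^{-2}+m-k$. This is at least $m-J$, by (2) if $k>J$ and trivially otherwise.

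Starting at $0$, place half-open intervals $I_i$ of lengths $2^{-d_i}$ side by side, longest first. Each $I_i$ is a dyadic interval. Their union contains $[0,m-J)$ and lies in $[0,m)$.

A *cell of level $j$* is a dyadic subinterval of $[0,m)$ of length $2^{-j}$. A *sample $\omega$ of level $j$* chooses in every such cell $C$, independently and uniformly, a cell $\omega_C\subseteq C$ of level $\ell$. Row $i$ is *dropped* if $I_i$ contains one of the chosen cells. Let $X(\omega)$ be the set of points of $X$ that satisfy all the equations not dropped.

Each of the $m-J$ unit cells in $[0,m-J)$ causes a different row to be dropped. Thus $X(\omega)$ always involves at most $J$ equations. At level $\ell$ there is only one sample, and it drops every row.

### 2.2 The method

Write $r(x)=Ax-b$ and $r^j(x)=[r(x)]_{U_j}$. For a dual step size $\beta>0$, set

$$M=2(\ell+1),\qquad B=2(\ell+1)^2,\qquad \kappa_j=\beta(1+2/M)^{\ell-j},\qquad \gamma_j=2^{j+2}\lambda\kappa_j.$$

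Given the current dual vector $p^k$ and a sample $\omega$ of level $j$, define

$$u_j(c,\omega)=\operatorname{argmin}\{f(x)+\langle p^k+\kappa_jr^j(c),r(x)\rangle+(\gamma_j/2)|x-c|^2\mid x\in X(\omega)\}. \tag{8}$$

This is a subproblem of the form (1). Every evaluation below uses a fresh independent sample.

**Method.** Start from $x^0$ and $p^0=0$. For $k=0,\dots,K-1$:

(1) set $x^{k,0}=x^k$, compute $x^{k,i+1}=u_0(x^{k,i},\omega)$ for $i=0,\dots,B-1$, and put $x^{k+1}=x^{k,B}$;

(2) draw $i$ uniformly from $\{0,\dots,B-1\}$ and put $c_0=x^{k,i}$;

(2.1) (inner cycle) for $j=0,\dots,\ell-1$, let $c_{j+1}$ be the average of $M$ evaluations of $u_j(c_j,\omega)$;

(2.2) compute $w^k=u_\ell(c_\ell,\omega)$;

(3) set $p^{k+1}=p^k+\beta(Aw^k-b)$.

The output is $\bar x=(w^0+\dots+w^{K-1})/K$, a point of $X$. One iteration uses $B+\ell M+1\le2B$ subproblems.

**Theorem 2.** *Assume A1. Let $\lambda\in[\lambda_J,L_A]$, $N\ge4(\ell+1)^2$ and $\rho>0$. Put*

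$$K=\Big\lfloor\frac N{2B}\Big\rfloor,\qquad \beta=\frac\rho K,\qquad \varepsilon=\frac{20(\ell+1)R\sqrt\lambda}{N}.$$

*The method solves at most $N$ subproblems, each with at most $J$ aggregates, and:*

*(i)* $\ \mathbf E\big[f(\bar x)-f_*+(\rho/2)|A\bar x-b|^2\big]\le\rho\varepsilon^2/2$;

*(ii) if $\bar p>0$ is a bound on $|p^*|$ and $\rho=\bar p/\varepsilon$, then with probability at least $3/4$*

$$|A\bar x-b|\le4\varepsilon,\qquad |f(\bar x)-f_*|\le4\bar p\,\varepsilon.$$

**Proof.** In Steps 1–3 we fix $p^k$ and write $\varphi(x)=f(x)+\langle p^k,r(x)\rangle$. Call a function $v$ of the level-$j$ sample *admissible* if $v(\omega)\in X(\omega)$ for every $\omega$. With $\operatorname{Var}v=\mathbf E|v-\mathbf Ev|^2$, define the merit function

$$\Psi_j(v)=\mathbf E\varphi(v)+\frac{\kappa_j}2\Big(|r^j(\mathbf Ev)|^2+2^{j+2}\lambda\operatorname{Var}v\Big).$$

*Step 1: one subproblem.* Fix $c$, let $u=u_j(c,\cdot)$, and let $v$ be admissible at level $j$. We claim that

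$$\Psi_j(u)\le\Psi_j(v)+\frac{\gamma_j}2|\mathbf Ev-c|^2-\frac{\gamma_j}2\mathbf E|u-v|^2. \tag{9}$$

Let $\Phi$ be the objective in (8) minus the constant $(\kappa_j/2)|r^j(c)|^2$. Strong convexity gives $\Phi(u)+(\gamma_j/2)|u-v|^2\le\Phi(v)$ for every $\omega$. For any function $z$ of the sample, expanding the squares gives

$$\mathbf E\Phi(z)=\Psi_j(z)+\frac{\gamma_j}2|\mathbf Ez-c|^2-\frac{\kappa_j}2\big|[A(\mathbf Ez-c)]_{U_j}\big|^2.$$

By (7), $\mathbf E\Phi(u)\ge\Psi_j(u)$. Also $\mathbf E\Phi(v)\le\Psi_j(v)+(\gamma_j/2)|\mathbf Ev-c|^2$. This proves (9).

*Step 2: halving the variance.* Let $j<\ell$, let $u$ be admissible at level $j$, and put $\mu=\mathbf Eu$. We construct $v$, admissible at level $j+1$, such that $\mathbf Ev=\mu$, $\mathbf E\varphi(v)\le\mathbf E\varphi(u)$ and

$$|r^{j+1}(\mu)|^2+2^{j+3}\lambda\operatorname{Var}v\le|r^j(\mu)|^2+2^{j+2}\lambda\operatorname{Var}u. \tag{10}$$

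Each cell $C$ of level $j$ has two halves $C^+$ and $C^-$. Given a sample $\omega'$ of level $j+1$, let $\omega_C$ be $\omega'_{C^+}$ or $\omega'_{C^-}$ according to independent fair coins. Then $\omega$ is distributed as a sample of level $j$, and $X(\omega)\subseteq X(\omega')$. Put

$$v(\omega')=\mathbf E[u(\omega)\mid\omega'].$$

Clearly $\mathbf Ev=\mu$. By convexity, $v$ is admissible and $\mathbf E\varphi(v)\le\mathbf E\varphi(u)$.

To estimate its variance we use an orthogonal expansion in the manner of Hoeffding [7]. For the real functions of $\omega_C$, choose an orthonormal basis consisting of:

- the constant $1$;
- the sign $\xi_C$, equal to $\pm1$ when $\omega_C\subseteq C^\pm$;
- functions with mean zero on each half of $C$.

Conditional expectation maps a function $\psi$ to $\tilde\psi=(\psi(\omega'_{C^+})+\psi(\omega'_{C^-}))/2$. It fixes $1$ and annihilates $\xi_C$. For functions $\psi_1,\psi_2$ of the third kind, independence of the two halves gives

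$$\mathbf E\tilde\psi_1=0,\qquad \mathbf E\tilde\psi_1\tilde\psi_2=\tfrac12\mathbf E\psi_1\psi_2.$$

Expand $u$, with vector coefficients, in the product of these bases over all $C$. Conditional expectation acts on each factor separately, so distinct products have orthogonal images. A product containing a sign is mapped to zero. Every other nonconstant product has an image of squared norm at most $1/2$. Writing $\Delta_C=\mathbf E[\xi_Cu]$ for the coefficient of $\xi_C$, we obtain

$$2\operatorname{Var}v+\sum_C|\Delta_C|^2\le\operatorname{Var}u. \tag{11}$$

Now let $i\in U_{j+1}\setminus U_j$. Then $I_i$ is a half of some cell $C$ of level $j$. Whenever $\omega_C$ lies in the other half, row $i$ is kept and $r_i(u)=0$. Hence $r_i(u)=\pm\xi_Cr_i(u)$, with a sign depending only on $i$. Taking expectations and using $\mathbf E\xi_C=0$ gives $r_i(\mu)=\pm(A\Delta_C)_i$. By (7),

$$|r^{j+1}(\mu)|^2-|r^j(\mu)|^2\le\sum_C\big|[A\Delta_C]_{U_{j+1}}\big|^2\le2^{j+2}\lambda\sum_C|\Delta_C|^2.$$

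Together with (11), this proves (10).

*Step 3: the inner cycle.* Condition on $c_j$ and apply Step 2 to $u=u_j(c_j,\cdot)$. The next centre satisfies $\mathbf E|c_{j+1}-\mu|^2=\operatorname{Var}u/M$. Apply (9) at level $j+1$, average over $c_{j+1}$, and use (10):

$$
\begin{aligned}
\mathbf E\,\Psi_{j+1}\big(u_{j+1}(c_{j+1},\cdot)\big)
&\le\Psi_{j+1}(v)+\frac{\gamma_{j+1}}{2M}\operatorname{Var}u\\
&\le\mathbf E\varphi(u)+\frac{\kappa_{j+1}}2\Big(|r^j(\mu)|^2+\big(1+\tfrac2M\big)2^{j+2}\lambda\operatorname{Var}u\Big)\\
&\le\Psi_j(u).
\end{aligned}
$$

The last line uses $\kappa_j=(1+2/M)\kappa_{j+1}$. At level $\ell$ the variance vanishes, $r^\ell=r$ and $\kappa_\ell=\beta$. Chaining the inequalities therefore gives

$$\mathbf E\big[\varphi(w^k)+(\beta/2)|r(w^k)|^2\ \big|\ c_0,p^k\big]\le\Psi_0\big(u_0(c_0,\cdot)\big). \tag{12}$$

*Step 4: the outer iterations.* The constant function $x^*$ is admissible, and $\Psi_0(x^*)=f_*$. Inequality (9) with $v=x^*$ yields

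$$\mathbf E\,\Psi_0\big(u_0(x^{k,i},\cdot)\big)\le f_*+\frac{\gamma_0}2\mathbf E\big[|x^{k,i}-x^*|^2-|x^{k,i+1}-x^*|^2\big].$$

Average over $i$ and combine with (12). The dual update gives

$$\langle p^k,r(w^k)\rangle+\frac\beta2|r(w^k)|^2=\frac{|p^{k+1}|^2-|p^k|^2}{2\beta},$$

so that

$$\mathbf E\Big[f(w^k)-f_*+\frac{|p^{k+1}|^2-|p^k|^2}{2\beta}\Big]\le\frac{\gamma_0}{2B}\mathbf E\big[|x^k-x^*|^2-|x^{k+1}-x^*|^2\big].$$

Sum over $k$ and divide by $K$. Since $f$ is convex and $p^K=\beta Kr(\bar x)$, we get

$$\mathbf E\big[f(\bar x)-f_*+(\rho/2)|r(\bar x)|^2\big]\le\frac{\gamma_0R^2}{2BK}. \tag{13}$$

Here $\gamma_0\le4e\lambda\rho/K$ and $K\ge N/(4B)$. The right-hand side is thus at most $64e(\ell+1)^2\lambda\rho R^2/N^2$. As $128e<400$, statement (i) follows.

For (ii), consider

$$\Theta=\big(f(\bar x)-f_*+\bar p\,|r(\bar x)|\big)+(\rho/2)\big(|r(\bar x)|-\varepsilon\big)^2.$$

Both summands are nonnegative, the first by A1. Since $\rho\varepsilon=\bar p$, statement (i) gives $\mathbf E\Theta\le\bar p\varepsilon$. Hence $\Theta\le4\bar p\varepsilon$ with probability at least $3/4$. On this event $|r(\bar x)|\le(1+\sqrt8)\varepsilon\le4\varepsilon$, and

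$$-4\bar p\varepsilon\le-\bar p\,|r(\bar x)|\le f(\bar x)-f_*\le4\bar p\varepsilon.\qquad∎$$

*Remark 3.* The proof uses the rows of $A$ only through (7). For $\lambda=(1-J/m)L_A$, condition (7) holds for the original rows with all $d_i=\ell$. This version needs no singular value decomposition. Each subproblem simply keeps at most $J$ of the original equations.

*Remark 4. Deterministic counterpart.* Keep the $J$ leading orthogonal rows permanently, treating them as part of $X$. Apply the scheme to the remaining rows with $\lambda=\sigma_{J+1}^2$, $\ell=0$ and $B=1$; the derivation of (13) is valid for every $B$. Nothing is then random, and $w^k=x^{k+1}$, so we may take $K=N$. This is the usual linearized method of multipliers. By (13), both conclusions of Theorem 2 hold with certainty for $\varepsilon=2R\sigma_{J+1}/N$, to be compared with Theorem 1(ii).

## 3 Complexity results

### 3.1 Equal singular values

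Fix $A$, $J$, $R$ and $\delta>0$. Call a method *$\delta$-accurate* if, on every problem with this matrix that satisfies A1 with $|p^*|\le1$, it returns with probability at least $3/4$ a point $\bar x\in X$ such that

$$|A\bar x-b|\le\delta,\qquad f(\bar x)-f_*\le\delta.$$

These are the accuracy requirements of [2]. Let $N_{\rm det}$ and $N_{\rm ran}$ be the least numbers of subproblems for deterministic and randomized $\delta$-accurate $J$-aggregate methods.

**Theorem 3.** *Let $AA^{\top}=L_AI$, $\theta=1-J/m$ and $D=R\sqrt{L_A}/\delta$. Suppose that $m-J\ge D^4$ and $n-m\ge D^4$. Then*

$$\frac D6-1\le N_{\rm det}\le8D+1,$$

$$\frac{\sqrt\theta\,D}{16}-1\le N_{\rm ran}\le80\sqrt\theta\,D\log_2\frac2\theta+4\log_2^2\frac2\theta+1.$$

*The upper bounds hold for every $A$ with $\sigma_1^2=L_A$, without the dimension conditions.*

**Proof.** The upper bounds follow from Remark 4 and from Theorem 2 with $\lambda=\theta L_A$. In both cases take $\bar p=1$ and require $4\varepsilon\le\delta$; note that $\ell+1\le\log_2(2/\theta)$.

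If $N+1<\sqrt\theta D/16$, then $\nu\le D^4$. Theorem 1(i) applies with $k=m$ and $\Lambda=\theta L_A$, and gives failure with probability at least $1/2$. If $N+1<D/6$, then $4(N+1)\le D^4$, and Theorem 1(ii) shows that every deterministic method fails on some problem. ∎

Under these hypotheses, using half as many aggregates as equations saves at most an absolute constant factor in the worst case, whatever the rule. This is roughly the proportion used for scenario bundling in [2], although the test problems there are far too small for the theorem to apply.

When $J/m$ is close to one, the two classes of methods separate. For large $D$ and $\theta$ of order $D^{-2}$, every deterministic method needs $\Omega(D)$ subproblems, whereas the multilevel method needs $O(\log^2D)$.

### 3.2 General spectra

Suppose that $n-m\ge\nu$ and that the maximum in (2) is attained at some $k\ge J+\nu$. Then Theorem 1(i) holds with $\Lambda=\lambda_J$. Taking $\lambda=\lambda_J$ and $N\ge4(\ell+1)^2$ in Theorem 2, the two bounds on the residual differ by a factor $O(1+\log(L_A/\lambda_J))$.

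Every spectrum gives such an example after replication. Let $A$ be block diagonal with $t$ copies of a full-row-rank matrix that has a nontrivial kernel, and let $J$ be a multiple of $t$. Between consecutive multiples of $t$, the ratio in (2) is linear-fractional in $k$ and hence monotone. Its maximum is therefore attained at a multiple of $t$, and both conditions hold once $t\ge\nu$.

Theorem 1 also limits the advantage of randomization for an arbitrary spectrum. If $\nu\le J<m/2$ and $n-m\ge\nu$, the choice $k=2J$ gives $\Lambda\ge\sigma_{2J}^2/2$. By Remark 4, a method with $2J$ fixed aggregates then has, up to an absolute constant, a worst-case residual no larger than that of any randomized adaptive method with $J$ aggregates.

## 4 Conclusions

For exact black-box proximal subproblems in high dimension, the worst-case value of $J$ aggregates can be read from the singular values of $A$. The residual after $N$ subproblems is governed by $R\sigma_{J+1}/N$ for deterministic methods and by $R\sqrt{\lambda_J}/N$ for randomized ones, up to the index shifts of Theorem 1 and the logarithms of Theorem 2. The methods attaining these rates choose their aggregates without looking at the iterates. In the cases of Section 3 where the bounds match, the adaptive rules sought in [2] can therefore improve the worst case by at most logarithmic factors. They may still help on structured problems or reduce the cost of a subproblem, which we have not counted.

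Two gaps remain. We do not know whether the factor $\ell+1$ in Theorem 2 is necessary, or whether the shift $\nu=O(N^4)$ in the randomized lower bound can be made linear in $N$.

## References

1. A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.
2. M. Davidson, Primal-dual constraint aggregation with application to stochastic programming, *Ann. Oper. Res.* 99 (2000).
3. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
4. M. Dereziński and E. Rebrova, Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition, arXiv:2208.09585.
5. Y. M. Ermoliev, A. V. Kryazhimskii and A. Ruszczyński, Constraint aggregation principle in convex optimization, *Math. Programming* 76 (1997), 353–372.
6. R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, *SIAM J. Matrix Anal. Appl.* 36 (2015), 1660–1690.
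7. W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* 19 (1948), 293–325.
8. P. Mathé, Random approximation of Sobolev embeddings, *J. Complexity* 7 (1991), 261–281.
9. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
10. E. Novak, Optimal linear randomized methods for linear operators in Hilbert spaces, *J. Complexity* 8 (1992), 22–36.
11. Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Programming* 185 (2021), 1–35.
12. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NIPS* 2016, arXiv:1605.08003.
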